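# Limits of Additive Error Guarantees for Seed Set Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *J-MIN-Seed* problem asks for the fewest seeds whose expected influence in an $n$-node network is at least $J$. Long and Wong, who introduced it, stated that the greedy algorithm exceeds the optimum by at most $J/e+1$ seeds. We show that this bound fails under both the Linear Threshold (LT) and the Independent Cascade (IC) model, and we study what can replace it. For LT targets $J\le(1-\beta)n$, let $L=\ln(1/\beta)$. As $\beta\to0$, the worst-case additive error of the greedy algorithm is $(1-(1+o(1))/L)J$. Our main result is that this is nearly optimal: assuming the Unique Games Conjecture and NP ⊄ BPP, no polynomial-time algorithm achieves $(1-c(\ln L)^6/L)J$ for small fixed $\beta$, where $c$ is an absolute constant. The IC model behaves differently. There the exact constant for the greedy algorithm on forests is $1/2$, and a randomized polynomial-time algorithm achieves error $4J/5+2$ on every network.

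## I. INTRODUCTION

A company that runs a viral marketing campaign pays a few users, the *seeds*, and relies on word of mouth to reach the others. When its sales goal is fixed, it wants to pay as few users as possible. Long and Wong [1] formalized this task as *J-MIN-Seed*, where the goal is an expected influence of at least $J$.

Paying any $J$ users meets the goal, so an additive error of $J$ is trivial. Lemma 2 of [1] states that the greedy algorithm has additive error at most $J/e+1$. We ask how far this guarantee can be improved.

It turns out that the guarantee has to be weakened. Its proof counts each new seed as at least one newly influenced node. However, a user who is already influenced with probability $p$ adds only $1-p$ on her own account. Section V includes an eight-node network with $J=8$ where the greedy algorithm selects eight seeds and four suffice, although $4>8/e+1$. The question thus becomes which additive guarantees are possible at all, for any efficient algorithm.

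We make three contributions. Let $n$ be the number of users and let $L=\ln(1/\beta)$.

Firstly, consider the LT model with $J\le(1-\beta)n$, for a small fixed $\beta$. We prove that every polynomial-time algorithm has worst-case additive error at least $(1-O((\ln L)^6/L))J$, assuming the Unique Games Conjecture (UGC) and NP ⊄ BPP. Under these assumptions, therefore, no constant below 1 can replace $1/e$ for all LT targets.

Secondly, we analyze the greedy algorithm with no complexity assumption. On the same instances its constant is $1-(1+o(1))/L$. So our lower bound determines the possible improvement over the trivial guarantee up to a factor $O((\ln L)^6)$. Under the LT model, the bound $J/e+1$ fails even when $J$ is restricted to any fixed positive fraction of $n$. Under the IC model it fails on forests, where the exact constant is $1/2$.

Finally, we show that the hardness does not extend to the IC model, where error $4J/5+2$ is achievable in randomized polynomial time.

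Section II reviews earlier work, and Section III states the problem and the main theorem. Section IV describes the reduction. Section V analyzes the greedy algorithm, Section VI gives the IC algorithm, and Section VII concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. Diffusion Models

A network is a loopless directed graph $G(V,E)$ with weights $w_{u,v}\in[0,1]$. We use the two models studied by Kempe et al. [2].

*1) IC model:* Once $u$ is influenced, it makes one attempt on each out-neighbor $v$. The attempt succeeds independently with probability $w_{u,v}$.

*2) LT model:* The weights entering each node sum to at most 1. Each node draws an independent uniform threshold from $[0,1]$. It becomes influenced when the weight from its influenced in-neighbors reaches that threshold.

### B. Seed Minimization

Work after [1] concentrated on multiplicative guarantees. Goyal et al. [3] gave a logarithmic ratio with a small shortfall in coverage. Zhang et al. [4] removed the shortfall for $J<n$, and our Lemma 4 is a variant of their argument. Kuhnle et al. [5] treated the availability of a marginal gain of at least 1 as an explicit assumption. Our LT examples use decoys with geometrically decreasing gains, a standard device against greedy algorithms that also appears in [6]. The multiplicative bound of [1] is not affected by our results.

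### C. Hardness of Deletion Problems

When $J=n$ and all incoming weights sum to 1, the LT problem is Directed Feedback Vertex Set. Under the UGC, Svensson [7] proved a gap of $\varepsilon n$ versus $(1-\varepsilon)n$ for that problem, and tight hardness for hitting long paths in acyclic digraphs. Guruswami and Lee [8] proved a similar gap for short cycles without the UGC. A recent preprint [9] proves that every constant ratio is NP-hard for feedback vertex sets.

These are the closest lower bounds we know. They concern meeting *every* cycle or path, and they do not state how the gap depends on a permitted loss of $\beta n$ users. To obtain a nearly tight dependence, we prove hardness of hitting paths of length $k$ in digraphs of degree only $2^{O(\log^3k)}$.

We take ordered labels with a wildcard from [7], the long-code reduction from [10], and random sparsification from [8]. Our test distribution was suggested by the sectorial behavior of heavy-tailed random walks [11].

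## III. PROBLEM

### A. Problem Definition

Let $\sigma(S)$ be the expected number of nodes influenced by $S$, and let $F(S)=n-\sigma(S)$.

*Problem 1 (J-MIN-Seed [1]):* Given a network and an integer $1\le J\le n$, find a smallest $S$ with $\sigma(S)\ge J$. ■

We denote the optimal size by $t$. An algorithm has *additive error* $x$ if it returns a feasible set of size at most $t+x$. A randomized algorithm must do so with probability at least $2/3$.

**Theorem 1:** Assume the UGC and NP ⊄ BPP. There is an absolute constant $c$ such that, for every sufficiently small fixed $\beta>0$, no randomized polynomial-time algorithm has additive error
$$\Big(1-\frac{c(\ln L)^6}{L}\Big)J,\qquad L=\ln(1/\beta),$$
on all LT instances with $J\le(1-\beta)n$. ■

The UGC [12] is stated in the Appendix. A proof of it was announced in [13]; given that proof, only NP ⊄ BPP is needed.

### B. Properties

Declare edges *live* at random. Under the IC model, each edge $(u,v)$ is live independently with probability $w_{u,v}$. Under the LT model, each node $v$ independently selects at most one incoming edge, taking $(u,v)$ with probability $w_{u,v}$. Let $R_v$ consist of $v$ and all nodes with a live path to $v$.

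*Property 1 ([2]):* $\sigma(S)=\sum_v\Pr[R_v\cap S\ne\emptyset]$. ■

Hence $\sigma$ is monotone and submodular, and the marginal gain of $u$ is $\sum_v\Pr[u\in R_v,\ R_v\cap S=\emptyset]$.

Under the LT model, $R_v$ is traced by the *walk* from $v$. It follows live edges backwards until it closes a cycle or finds no live edge. On an acyclic LT network, it follows that the influence probability of a non-seed is the weighted sum of those of its in-neighbors.

## IV. HARDNESS CONSTRUCTION

Throughout this section,
$$k=2^m,\qquad W=600m^3,\qquad K=840m^2,$$
where $m$ is large enough that $W\le k$. A *$k$-path* is a directed path with $k$ edges.

### A. Test Distribution

For a function $f$ on a product probability space $\Omega^R$, let $f=\sum_{A\subseteq[R]}f_A$ be its orthogonal (Efron–Stein) decomposition. Put $I_r^d(f)=\sum_{A\ni r,\,|A|\le d}\mathbb E f_A^2$.

**Lemma 1:** Let $\Omega=\{1,\dots,k,*\}$. There is a distribution $\mu$ on $\Omega^2$ with the following properties.

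1. Both marginals give mass $1/(k+W)$ to each integer and $W/(k+W)$ to $*$.
2. If $\mu(i,i')>0$ for integers $i,i'$, then $i<i'$.
3. For every $\xi>0$ there are $\tau>0$ and $d$ such that, for all $R$, every $f:\Omega^R\to[0,1]$ with $\max_rI^d_r(f)\le\tau$ satisfies
$$\mathbb E_{(x,y)\sim\mu^R}f(x)f(y)\ge(\mathbb Ef)^K-\xi.\qquad■$$

The point is that the exponent $K$ is only $O(\log^2k)$, although labels strictly increase and wildcards are rare.

### B. Sparse Digraphs

The small exponent allows us to sparsify to a low degree.

**Lemma 2:** Assume the UGC, and let $\Delta=4k^{2K+1}$. There is a randomized polynomial-time reduction from SAT to digraphs $D$ on $N$ nodes, where $N$ exceeds any prescribed constant. The underlying undirected multigraph of $D$ has maximum degree at most $\Delta$ and no cycle of length at most $2k$. With probability at least $0.9$:

- (Yes) If the formula is satisfiable, some set of at most $(W+1)N/k$ nodes meets every $k$-path.
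- (No) Otherwise, every node set $T$ has fewer than $3N/k$ nodes that lie on no $k$-path within $T$. ■

### C. From Paths to Influence

We close each $k$-path into a cycle with one light edge. A walk then traverses a given such cycle with probability $\Delta^{-O(k)}$.

**Lemma 3:** There is $\beta_0$, depending only on $m$, with $\ln(1/\beta_0)=O(km^3)$ and the following property. For $N\ge1/\beta_0$, the digraph of Lemma 2 can be converted in polynomial time into an LT instance with $n=N+1$ and $J\le(1-\beta_0)n$. The Yes property implies $t\le(W+1)N/k+1$, and the No property implies $t>(1-4/k)N$. ■

## V. GREEDY ALGORITHM

### A. Algorithm Framework

The greedy algorithm of [1] starts from $S=\emptyset$ and adds a node of largest marginal gain until $\sigma(S)\ge J$. Let $h$ be the size of its output. Since $\sigma(S)\ge|S|$, we have $h\le J$. Our examples work for every tie-breaking rule.

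**Lemma 4:** Under either model, if $J<n$ then
$$h-t\le t\ln\frac{Jn}{(n-J)t}+1.$$
A randomized polynomial-time implementation has the same additive error with $+2$ in place of $+1$. ■

### B. Theoretical Analysis (LT Model)

Let $\varphi(\rho)$ be the least $c$ such that $h-t\le cJ+1$ on all LT instances with $J\le\rho n$. The bound of [1] would mean $\varphi(1)\le1/e$.

**Theorem 2:**

(a) For $0<\rho<1$, we have $\ \dfrac1e+\dfrac{\rho}{120}\le\varphi(\rho)\le\dfrac1{e(1-\rho)}$.

(b) As $\beta\to0$, we have $\ \varphi(1-\beta)=1-\dfrac{1+o(1)}{\ln(1/\beta)}$.

(c) For every $n\ge5$, some LT instance with $J=n$ has $h=n$ and $t\le4$. ■

Thus $1/e$ is the correct constant only in the limit $J/n\to0$.

### C. Theoretical Analysis (IC Model)

We call a network a *forest* if it becomes one when directions are ignored and opposite edges are merged.

**Theorem 3:** On forests, under either model, $h\le2t-1$ and hence $h-t\le(J-1)/2$. For every $\varepsilon>0$, there are arbitrarily large IC forests with $J=n-1$ and $h-t\ge(1/2-\varepsilon)J$. ■

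## VI. GENERAL NETWORKS (IC MODEL)

Independence of the edges allows a guarantee that Theorem 1 excludes for the LT model. Let $Q_v=\prod_u(1-w_{u,v})$. A non-seed $v$ remains uninfluenced with probability at least $Q_v$. We nearly attain this bound on a large set of nodes, using a weighted form of the majority 4-coloring of Kreutzer et al. [14].

**Lemma 5:** Under the IC model, a feasible set of size at most $n-\lfloor(n-t)/5\rfloor$ can be found in deterministic polynomial time. ■

**Theorem 4:** Under the IC model, a randomized polynomial-time algorithm has additive error $4J/5+2$ on every instance. ■

## VII. CONCLUSION

The additive guarantee $J/e+1$ fails for the greedy algorithm under both diffusion models. Under the LT model with near-full coverage, we found its true guarantee and showed, assuming the UGC and NP ⊄ BPP, that efficient algorithms can do little better. Under the IC model, a constant below 1 is achievable.

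Three questions remain: the factor $(\ln L)^6$ in Theorem 1, the greedy constant on general IC networks, and whether another efficient algorithm attains $J/e$ under the IC model.

## APPENDIX: PROOF OF LEMMAS/THEOREMS

We use one assumption and two published results.

*UGC [12].* A unique game is a bipartite graph with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell$ satisfies $(u,v)$ if $\pi_{uv}(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges that a labeling satisfies. The conjecture says that for every $\eta>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

*Fact 1 (reverse hypercontractivity [15]).* Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb EXY^T=\lambda I$, where $0<\lambda<1$. For nonnegative $f,g$, we have $\mathbb Ef(X)g(Y)\ge\|f\|_{1-\lambda}\|g\|_{1-\lambda}$. If $f,g$ take values in $[0,1]$, this is at least $(\mathbb Ef\,\mathbb Eg)^{1/(1-\lambda)}$.

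*Fact 2 (invariance principle [16]).* Let $\Omega$ be a finite probability space with positive atoms, and let the coordinates of a vector function $\mathbf e$ form a basis of its mean-zero functions. Each $f_A$ is multilinear in the vectors $\mathbf e(x_r)$, $r\in A$. Put $f^\gamma=\sum_A(1-\gamma)^{|A|}f_A$. Obtain $Q$ from $f^\gamma$ by replacing the $\mathbf e(x_r)$ with independent centered Gaussian vectors of the same covariance.

For all $\gamma,\zeta\in(0,1)$ there are $\tau>0$ and $d$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ and $\max_rI_r^d(f)\le\tau$, then $Q$ is within $L^2$ distance $\zeta$ of its truncation to $[0,1]$.

**Proof of Lemma 1.** The proof has five parts.

*Part 1: the distribution.* For $j=1,\dots,m$, put $s_j=2^{j-1}$ and $p_j=2^{-j}$. Let $P$ be the $k\times k$ matrix with $P_{i,i+s_j}=p_j$ whenever $i+s_j\le k$, and zeros elsewhere. Put $H=I-P$. Then
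$$\mathbf 1^TH\mathbf 1=k-\sum_jp_j(k-s_j)=1+m/2\le m.$$
Add a row and a column indexed by $*$ so that each original row and column sums to 1, and set the $(*,*)$ entry to $W-1-m/2$. Dividing by $k+W$ gives a distribution $\mu$ with the first two properties.

Let $\mathbf e(x)\in\mathbb R^k$ be the indicator vector of $x$ (zero for $*$), centered and multiplied by $\sqrt{k+W}$. For $(x,y)\sim\mu$,
$$\mathbb E\,\mathbf e(x)\mathbf e(x)^T=C:=I-\frac{\mathbf 1\mathbf 1^T}{k+W},\qquad \mathbb E\,\mathbf e(x)\mathbf e(y)^T=C-H.$$

*Part 2: two estimates.* For $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, let $\psi=1-\sum_jp_jz^{s_j}$. Then
$$\operatorname{Re}\psi=2^{-m}+\tfrac12\sum_jp_j|z^{s_j}-1|^2,\qquad|\psi|\le2^{-m}+m|\theta|/2.$$
If $s_m|\theta|\ge\pi/2$, then some $j$ has $s_j|\theta|\in[\pi/2,\pi]$, so $\operatorname{Re}\psi\ge p_j\ge|\theta|/(2\pi)$. Otherwise $|\theta|<\pi2^{-m}\le\pi\operatorname{Re}\psi$. In both cases,
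$$|\psi|\le(1+\pi m)\operatorname{Re}\psi\le4m\operatorname{Re}\psi.\tag{1}$$

Next let $U=\sum_jp_j|z^{s_j}-z|^2$. Its term $j=2$ gives $|z-1|^2\le4U$. Hence $\sum_jp_j|z^{s_j}-1|^2\le2U+2|z-1|^2\le10U$, and $\operatorname{Re}\psi\le2^{-m}+5U$. Keeping only the pairs with $i=1$ below, we get
$$2\operatorname{Re}\psi-|\psi|^2=1-\Big(\sum_jp_j\Big)^2+\sum_{i<j}p_ip_j|z^{s_i}-z^{s_j}|^2\ge2^{-m}+\frac U2\ge\frac{\operatorname{Re}\psi}{10}.$$
Therefore
$$|\psi|^2\le1.9\operatorname{Re}\psi.\tag{2}$$

Define $\chi=0.51|\psi|^2/\operatorname{Re}\psi$, a positive even function of $\theta$. By (1) and (2),
$$\chi\le0.97,\qquad\chi\le2.04\,m|\psi|\le9m^2\operatorname{Re}\psi.$$
Moreover, $|\chi-\psi|^2=\chi^2-0.02|\psi|^2\le(1-1/(210m^2))\chi^2$. Thus
$$|\chi-\psi|\le\lambda\chi,\qquad\lambda:=1-\frac1{420m^2}=1-\frac2K.$$

*Part 3: splitting the covariance.* For $a\in\mathbb R^k$, write $\hat a(\theta)=\sum_ia_iz^i$. Then $a^THb=\frac1{2\pi}\int\psi\,\hat a\,\overline{\hat b}\,d\theta$. Define a real symmetric positive definite matrix $\Gamma$ by the same formula with $\chi$ in place of $\psi$. Write $\|a\|_\Gamma^2=a^T\Gamma a$. Part 2 and the Cauchy–Schwarz inequality give
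$$|a^T(\Gamma-H)b|\le\lambda\|a\|_\Gamma\|b\|_\Gamma,\qquad\Gamma\preceq0.97I,\qquad\mathbf 1^T\Gamma\mathbf 1\le9m^3.\tag{3}$$

We claim that $\Gamma\preceq C$. Let $u=\mathbf 1/\sqrt k$ and $\delta=W/(k+W)\ge300m^3/k$. Then $\|u\|_\Gamma^2\le0.03\delta$. For $a=su+a'$ with $a'\perp u$,
$$\|a\|_\Gamma\le|s|\sqrt{0.03\delta}+\sqrt{0.97}\,\|a'\|\le\sqrt{\delta s^2+\|a'\|^2}=\|a\|_C,$$
which proves the claim.

Writing $C-H=(C-\Gamma)+(\Gamma-H)$, we also obtain
$$|a^T(C-H)b|\le\|a\|_C\|b\|_C-(1-\lambda)\|a\|_\Gamma\|b\|_\Gamma\le\lambda_0\|a\|_C\|b\|_C\tag{4}$$
for some $\lambda_0<1$, because $\Gamma$ is positive definite.

*Part 4: the Gaussian bound.* Let $(X,Y)$ consist of $R$ independent centered Gaussian pairs, each with the covariances of $(\mathbf e(x),\mathbf e(y))$. By Part 3 we may write $X=Z+X'$ and $Y=Z+Y'$, with $Z$ independent of $(X',Y')$. In each block, $Z$ has covariance $C-\Gamma$, while $X'$ and $Y'$ have covariance $\Gamma$ and cross-covariance $\Gamma-H$.

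In coordinates where $X'$ and $Y'$ are standard, their cross-covariance $B$ has norm at most $\lambda$, by (3). So we can generate $Y'=\lambda^{-1}B^TY''+Y'''$. Here $Y''$ is standard and $\lambda$-correlated with $X'$, and $Y'''$ is independent with covariance $I-\lambda^{-2}B^TB$.

Let $g$ take values in $[0,1]$. Condition on $Z$, average $g(Y)$ over $Y'''$, and apply Fact 1 to $X'$ and $Y''$. Both conditional means equal $\mathbb E[g(X)\mid Z]$. Jensen's inequality then gives
$$\mathbb Eg(X)g(Y)\ge\mathbb E\big(\mathbb E[g(X)\mid Z]^K\big)\ge(\mathbb Eg)^K.\tag{5}$$

*Part 5: returning to $\Omega^R$.* We have $\mathbb Ef_A(x)f_{A'}(y)=0$ for $A\ne A'$. Tensor powers of (4) give $|\mathbb Ef_A(x)f_A(y)|\le\lambda_0^{|A|}\mathbb Ef_A^2$. Replacing $f$ by $f^\gamma$ therefore changes $\mathbb Ef(x)f(y)$ by at most $2\gamma\max_ss\lambda_0^s$. Choose $\gamma$ to make this at most $\xi/2$.

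Apply Fact 2 with $\zeta=\xi/(2K+4)$, and let $g$ be the truncation of $Q$. Since the second moments agree, $\mathbb Ef^\gamma(x)f^\gamma(y)=\mathbb EQ(X)Q(Y)$. Both $Q$ and $g$ have norm at most 1, so this is at least $\mathbb Eg(X)g(Y)-2\zeta$. Finally, $|\mathbb Eg-\mathbb Ef|\le\zeta$, so (5) gives $\mathbb Eg(X)g(Y)\ge(\mathbb Ef)^K-K\zeta$. The total loss is at most $\xi$. ■

**Proof of Lemma 2.** Put $p=k^{-2K}/2$, so that $\Delta=2k/p$. Take $\tau,d$ from Lemma 1 with $\xi=p/2$. Choose $\eta$ with $4d\eta/\tau^2\le p/2$ and $2\eta/p\le1/(10k)$. By the UGC, reduce SAT to a unique game with this $\eta$, label set $[R]$, edge set $E_0$ and no isolated vertices.

*Construction.* Choose a left vertex $u$ with probability proportional to its degree. Choose two independent random edges $(u,v),(u,v')$, and draw $(x,y)\sim\mu^R$. Output the ordered pair
$$(v,x\circ\pi_{uv})\to(v',y\circ\pi_{uv'}),\qquad\text{where }(x\circ\pi)_r=x_{\pi(r)}.$$
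Both endpoints have the same distribution $\nu$. Its values are multiples of $1/N_0$, where $N_0=|E_0|(k+W)^R$.

For a multiple $N$ of $N_0$, replace each $(v,z)$ by $N\nu(v,z)$ copies, and send each endpoint to an independent uniform copy. Each endpoint is now uniform on $N$ nodes, and each ordered pair has probability at most $N_0/N^2$. Sample $N/p$ edges independently.

The expected number of undirected cycles of length $s$, including loops and parallel edges, is at most
$$N^s(N/p)^s(2N_0/N^2)^s=(2N_0/p)^s.$$
Take $N\ge20k\sum_{s\le2k}s(2N_0/p)^s$; this bound is polynomial in the size of the game. With probability at least $0.95$, at most $N/k$ nodes lie on cycles of length at most $2k$. Fewer than $N/k$ nodes have degree above $\Delta$, since the degrees sum to $2N/p$. Call nodes of either kind *bad*, and delete their incident edges to obtain $D$.

*Yes case.* Let $\ell$ be a labeling of value at least $1-\eta$. Give each copy of $(v,z)$ the rank $z_{\ell(v)}$. If both game edges behind a sampled edge are satisfied, its ranks are $(x_{\ell(u)},y_{\ell(u)})$. Then an endpoint has rank $*$, or the rank strictly increases.

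The expected number of other sampled edges is at most $2\eta N/p\le N/(10k)$. With probability at least $0.9$ there are at most $N/k$ of them. Remove their tails and the at most $WN/k$ nodes of rank $*$. Ranks in $\{1,\dots,k\}$ strictly increase along every remaining edge, so no $k$-path remains.

*No case.* Fix a set $A$ of at least $N/k^2$ nodes. Let $f_v(z)$ be the fraction of copies of $(v,z)$ that lie in $A$. Let $f_u(x)$ be the average of $f_v(x\circ\pi_{uv})$ over the edges at $u$. A sampled edge lies inside $A$ with probability $\mathbb E_u\mathbb Ef_u(x)f_u(y)$.

Call $u$ *exceptional* if $I_r^d(f_u)>\tau$ for some $r$, and label it with such an $r$. By convexity of $I_r^d$, at least a $\tau/2$ fraction of its edges have $I^d_{\pi_{uv}^{-1}(r)}(f_v)\ge\tau/2$. Each $v$ has at most $2d/\tau$ labels $r'$ with $I^d_{r'}(f_v)\ge\tau/2$. Label $v$ with a random one of these, if any exists. In expectation this satisfies at least a $\tau^2/(4d)$ fraction of the edges at each exceptional vertex. Hence the exceptional vertices have probability at most $4d\eta/\tau^2\le p/2$.

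By Lemma 1 and Jensen's inequality, a sampled edge lies inside $A$ with probability at least $(|A|/N)^K-p/2-p/2\ge p$. Thus, except with probability $2^N(1-p)^{N/p}\le(2/e)^N<0.05$, every such $A$ contains a sampled edge.

It follows that every set of at least $N/k$ non-bad nodes contains a $k$-path. Otherwise the set is acyclic, since every cycle of $D$ contains a $k$-path. Grouping its nodes by the length of the longest path in the set that ends there gives $k$ edgeless classes. One of them has at least $N/k^2$ nodes, a contradiction.

Apply this to the non-bad nodes of $T$ that lie on no $k$-path within $T$. There are fewer than $N/k$ of them, and at most $2N/k$ bad nodes. ■

**Proof of Lemma 3.** Set
$$a=\frac1{2\Delta},\qquad b=\frac{a^k}{16k\Delta^{2k}},\qquad B=b\Delta^k,\qquad\beta_0=4B^2=\frac{a^kb}{4k}.$$
Then $\ln(1/\beta_0)=O(k\ln\Delta)=O(km^3)$.

Give each edge of $D$ weight $a$. For each $k$-path from $u$ to $v$, add a *back edge* $(v,u)$ of weight $b$. The girth of $D$ ensures that no edge is duplicated. Each node receives weight at most $1/2$ from edges of $D$, and at most $B<1/2$ from back edges. Add a root with an edge to every other node, bringing that node's incoming weight to exactly 1. Let $J=n-\lceil2\beta_0N\rceil\le(1-\beta_0)n$.

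In the Yes case, seed the root and the set meeting all $k$-paths. The walk from an uninfluenced node closes a cycle that avoids the seeds. This cycle contains at least two back edges:

- With none, it is a cycle of $D$ and contains a $k$-path.
- With exactly one, say $(v,u)$, the rest is a path of $D$ from $u$ to $v$ with fewer than $k$ edges. Together with the $k$-path from $u$ to $v$, it yields an undirected cycle of length below $2k$.

Each step of a walk uses an edge of $D$ with conditional probability at most $1/2$, and a back edge with conditional probability at most $B$. So it uses two back edges with probability at most $(B\sum_{i\ge0}2^{-i})^2=\beta_0$. Hence $F(S)\le\beta_0N$, and the seed set is feasible.

In the No case, suppose $|S|\le(1-4/k)N$. More than $N/k$ nodes lie on $k$-paths that avoid $S$. Each of them is uninfluenced whenever its path and the corresponding back edge are live, which has probability $a^kb$. Hence $F(S)>4\beta_0N\ge n-J$, and $S$ is infeasible. ■

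**Proof of Theorem 1.** Let $c_1\ge1$ be an absolute constant with $\ln(1/\beta_0)\le c_12^mm^3$. Choose the largest $m$ with $c_12^mm^3\le L$. Then $\beta\le\beta_0$, $m=O(\ln L)$ and $k=\Omega(L/m^3)$. So $(W+6)/k\le c(\ln L)^6/L$ for an absolute constant $c$.

Suppose an algorithm has additive error $(1-(W+6)/k)J$. Run it on the instance of Lemma 3, where $J\le N$ and $N\ge k$. In the Yes case, a successful run returns at most $(1-5/k)N+1\le(1-4/k)N$ seeds. In the No case, it returns more than $(1-4/k)N$. This decides SAT with probability at least $0.9\cdot2/3=0.6$, so NP ⊆ BPP. ■

**Proof of Lemma 4.** Put $x=n-J$, and let $O$ be an optimal set. By submodularity, the largest marginal gain at $S$ is at least both $(\sigma(O)-\sigma(S))/t$ and $(n-\sigma(S))/n$. By the first bound, $J-\sigma(S)\le xt/n$ after at most $\lceil t\ln(Jn/(xt))\rceil$ steps. By the second, every step before termination gains at least $x/n$. So $t$ further steps suffice.

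For the implementation, let $\hat\sigma$ be the average coverage over $O(n^5)$ sampled live-edge graphs. By Hoeffding's inequality and a union bound, $|\hat\sigma-\sigma|\le1/(4n)$ on all sets with probability at least $2/3$. Run the greedy algorithm on $\hat\sigma$ until it reaches $J+1/(4n)$, which ensures feasibility. The argument above bounds the number of steps needed to reach $J-1/(4n)$. One more step, if needed, gains at least $3/(4n)$ and finishes. ■

**Proof of Theorem 2.**

*Upper bounds.* With $\beta=1-\rho$, Lemma 4 gives $h-t-1\le t\ln(J/(\beta t))\le J/(e\beta)$, as required in (a).

For (b), let $\tau=1/(L+2\ln L)$. If $t\ge\tau J$, then $h-t\le(1-\tau)J$. Otherwise, for large $L$, monotonicity in $t$ gives $h-t-1\le\tau J(L+\ln(1/\tau))\le(1-\tau)J$.

*Lower bound in (a).* For large $s$, put $\mu_i=(1+1/s)^{s-i+1}$ for $i=1,\dots,s$. Then $1<\mu_i<e$ and $\sum_{j\ge i}\mu_j=(s+1)(\mu_i-1)$.

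The *main block* has $s+2$ hubs, decoys $v_1,\dots,v_s$, and $\ell=\lceil3s/\rho\rceil$ followers. Every hub has an edge of weight $1/(s+2)$ to every decoy. Decoy $v_i$ has an edge of weight $(\mu_i-1)/\ell$ to every follower. As $s\to\infty$, the incoming weight $\kappa$ of a follower tends to $(e-2)\rho/3>0.23\rho$. The hubs together have influence $J_0=s+2+\sum_i\mu_i$, where $J_0\ge2s$ and $J_0/s\to e$.

Add $b=\lfloor\rho s/20\rfloor$ *small blocks*. Each has two hubs and two decoys $x,x'$, with an edge of weight $1/2$ from each of its hubs to each of its decoys. The decoys $x$ and $x'$ have edges of weight $6/J_0$ and $2/J_0$, respectively, to every main hub. The network is acyclic. Put $\gamma=1-8b/J_0$, so that $\gamma\ge1-\rho/5>1-\kappa$.

The gains of $x$ and $x'$ are 7 and 3. A small hub has gain 6 initially, $2.5$ once its $x$ is seeded, and 1 once its $x'$ is also seeded. All gains in the main block are below $e$. So the algorithm first selects every $x$ and then every $x'$. After that, selecting a small hub affects no other node.

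Suppose that exactly $v_1,\dots,v_{i-1}$ are seeded in the main block. Then $v_j$ has gain $\gamma\mu_j$ for $j\ge i$. A main hub has gain $\gamma(1+\frac{s+1}{s+2}(\mu_i-1))<\gamma\mu_i$. A follower has gain at most $1-\kappa+\gamma\frac{s+1}{\ell}(\mu_i-1)<\gamma\mu_i$. Hence $v_i$ is the next selection in this block. Once all decoys are seeded, main hubs have gain $\gamma$ and followers have gain $1-\kappa<\gamma$.

Thus all hubs and decoys precede every follower, and each is selected with gain at least $4/5$. Together they have influence $J_0+4b$, as do the hubs alone. For $J=\lfloor J_0+4b\rfloor$, the algorithm omits at most one of them. Hence $h-t\ge s+2b-1$. For large $s$ we have $J\le3s\le\rho n$. Letting $s\to\infty$,
$$\varphi(\rho)\ge\frac{1+\rho/10}{e+\rho/5}\ge\frac1e+\frac\rho{120}.$$

*Lower bounds in (b) and (c).* A block now has $s\ge3$ hubs and decoys $v_1,\dots,v_m$. Put
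$$N=m+s,\qquad a=\frac1{8N^3},\qquad\theta=\frac{s-2}{s-1},\qquad\delta=\frac{a^2\theta^m}{2N^2}.$$
Every hub has an edge of weight $a$ to every decoy, and $v_j$ has an edge of weight $a\theta^j$ to every hub. Take $M$ blocks and one root, so that $n=MN+1$. Edges from the root bring the incoming weight of each decoy to 1 and that of each hub to $1-\delta$. The root and the hubs influence every node, so $t\le Ms+1$.

The root is selected first. Its gain is at least $1+N(1-Na-\delta)>N$, while every other gain is at most $N$.

Consider a block whose seeds are exactly $v_1,\dots,v_{i-1}$, and put $\omega=a^2\theta^i$. The walks in it that avoid the seeds are of three kinds.

1. The walk is a two-node cycle on a hub and some $v_j$ with $j\ge i$. It has probability $a^2\theta^j$ from each of its two starting nodes.
2. The walk closes a cycle after visiting $\ell\ge3$ nodes. There are at most $\ell N^\ell$ such walks, each of probability at most $a^\ell\theta^i$. Their total over all $\ell$ is at most $4(Na)^3\theta^i=\omega/2$.
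3. The walk ends at a hub with no live edge. The total over all starting nodes is at most $N^2\delta\le\omega/2$.

So $v_i$ has gain at least $2s\omega$. A later decoy has gain at most $(2s\theta+1)\omega<2s\omega$. A hub has gain at most $2a^2\sum_{j\ge i}\theta^j+\omega\le(2s-1)\omega$. Therefore, in every block, all decoys are selected before any hub.

An unseeded hub is uninfluenced with probability at least $\delta$. If $J=n$, all hubs must be selected, and so $h=n$. Taking $M=1$ and $s=3$ proves (c).

For (b), take $J=n-1$ and $M=\lceil N^2/\delta\rceil$. At termination at most $1/\delta$ hubs are unseeded, so at most $N/\delta\le M/N$ nodes are unseeded. Hence
$$h-t-1\ge M(m-1)=\Big(1-\frac{s+1}N\Big)J.$$
Choose $s=\lceil L\rceil$ and $m=\lfloor(s-2)(L-23\ln L)\rfloor$. For large $L$ we have $N\le L^2$ and
$$n\le256N^{11}\theta^{-m}\le256L^{22}e^{m/(s-2)}\le e^L.$$
Thus $J\le(1-\beta)n$, while $(s+1)/N=(1+o(1))/L$. ■

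**Proof of Theorem 3.**

*Upper bound.* Give a node set $A$ the weight $\sum_v\Pr[R_v=A]$. Only connected sets have positive weight, and $\sigma(S)$ is the total weight of the sets that meet $S$. Let $O$ be optimal.

Alongside the greedy set $S$ we maintain a set $Z$, initially empty. Let $\mathcal A$ be the family of connected sets that meet $O$ and avoid $Z$. We keep two invariants: no member of $\mathcal A$ meets $S$, and $\sigma(S)+\text{weight}(\mathcal A)\ge\sigma(O)$. While $\sigma(S)<J$, they imply $O\setminus Z\ne\emptyset$.

Suppose the algorithm selects $v$. If $v$ lies in a component of $G-Z$ that meets $O$, take the smallest subtree spanning the nodes of $O$ in that component. Let $z$ be its node closest to $v$. Otherwise, let $z$ be any node of $O\setminus Z$. In both cases, every member of $\mathcal A$ that contains $v$ also contains $z$.

Add $z$ to $Z$. The weight removed from $\mathcal A$ is at most the marginal gain of $z$, which is at most that of $v$. So both invariants persist.

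Let $\Phi$ be $2|O\setminus Z|$ minus the number of components of $G-Z$ that meet $O$. It is nonnegative and starts at no more than $2t-1$. If $z\in O$, the first term drops by 2 and the component count drops by at most 1. If $z\notin O$, then $z$ is an interior node of the spanning subtree, so the component count rises. Hence $\Phi$ drops at every step, and $h\le2t-1$. This gives $h-t\le(h-1)/2\le(J-1)/2$.

*Lower bound.* Take a perfect binary tree of height $D\ge2$, with $N=2^{D+1}-1$ nodes. Put
$$q=\frac1{N2^N},\qquad\Lambda=(D+1)2^D,\qquad u_j=\Lambda2^{-j},\qquad d_j=\Lambda-u_j+j.$$
For a node at depth $j\ge1$, the edge from its parent fails with probability $q^{d_j}$, and the edge to its parent fails with probability $q^{u_j}$. Note that
$$d_0=0,\qquad d_D=\Lambda-1,\qquad d_j+u_{j+1}=d_{j+1}-1.$$
Use $M=q^{1-\Lambda}$ disjoint copies, and let $J=n-1$.

Suppose all leaves are seeded. If a tree has an uninfluenced node, all edges entering some connected set $X$ of internal nodes have failed. Let the top of $X$ have depth $j$. Since $u_i=2u_{i+1}$, the exponents of the upward edges entering $X$ sum to $u_j$. So this event has probability $q^{d_j+u_j}\le q^\Lambda$. A union bound gives $F\le MN2^Nq^\Lambda=1$. Hence $t\le M(N+1)/2$.

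We claim that the greedy set always contains all ancestors of its nodes. If this holds so far, the unseeded nodes form complete subtrees, and a new seed affects only its own subtree. Consider one with top $v$ at depth $j<D$.

- Seeding $v$ leaves an expected number of uninfluenced nodes in it of at most $N^2q^{d_{j+1}}<q^{d_{j+1}-1}$.
- Seeding any other node of it leaves $v$ uninfluenced with probability at least $q^{d_j+u_{j+1}}=q^{d_{j+1}-1}$.

So $v$ is strictly better, and the claim follows.

An unseeded leaf is uninfluenced with probability at least $q^{d_D}=1/M$. At termination, therefore, at most $M$ leaves and at most $2M$ nodes are unseeded. Thus $h-t\ge M(N-5)/2\ge(\frac12-\frac5{2N})J$. Taking $D$ large completes the proof. ■

**Proof of Lemma 5.** Number the nodes so that $Q_1\le\dots\le Q_n$. Let $k$ be the largest integer with $\sum_{i\le k}Q_i\le n-J$. An optimal set $O$ satisfies $\sum_{v\notin O}Q_v\le F(O)\le n-J$, so $k\ge n-t$. Put $m=\lfloor k/5\rfloor$. If $m=0$, return $V$.

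Write $Q_v(A)=\prod_{u\in A}(1-w_{u,v})$. Give the nodes $1,\dots,4m$ one of two colors each, in increasing order. When $v$ is reached, one of the two current color classes $A$ satisfies $Q_v(A)\le Q_v(\{1,\dots,v-1\})^{1/2}$. Give $v$ the other color. Make a second coloring in the same way, in decreasing order.

Some $m$ of these nodes agree in both colors. Let $T$ consist of them, and return $S=V\setminus T$. For $v\in T$, the set $S$ contains:

- the earlier nodes of the other first color;
- the later nodes of the other second color;
- all nodes beyond $4m$.

Hence $Q_v(S)\le Q_v^{1/2}\le Q_{4m}^{1/2}$.

Suppose $v\in T$ is uninfluenced. Either it has no live incoming edge, or it has none from $S$ and its first live in-neighbor $u\in T$ also has none from $S$. The edges entering $u$ are independent of those entering $v$. So $v$ is uninfluenced with probability at most $Q_v+Q_{4m}$. Consequently,
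$$F(S)\le\sum_{v\in T}Q_v+mQ_{4m}\le\sum_{i\le5m}Q_i\le n-J.\qquad■$$

**Proof of Theorem 4.** Return the smallest of three sets: any $J$ nodes, the set of Lemma 5, and (if $J<n$) the sampled greedy set of Lemma 4. Put $x=n-J$ and $\tau=t/J$.

If $\tau\ge1/5$, the first set has error at most $4J/5$.

If $x\le t$, the second set has error at most $\frac45(n-t)+1\le\frac45J+1$.

Otherwise $\tau<1/5$ and $n/x<1+1/\tau<1.2/\tau$. The third set then has error at most $J\tau\ln(1.2/\tau^2)+2$. This expression increases on $0<\tau\le1/5$, so it is at most $\frac{\ln30}5J+2<\frac45J+2$. ■
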